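# A cube-root law for learning connected dominating sets with a dynamic threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithm 1 of Akbari Torkestani and Meybodi searches for a light connected dominating set (CDS) of a stochastic graph. It rewards a team of learning automata whenever their CDS beats the average of the earlier ones. We ask how small its learning rate $a$ must be on a graph with $n$ vertices, for independent vertex weights in $[0,1]$. On every connected graph and at every learning rate, with constant probability no CDS built in $K$ stages is more than $O(\sqrt n\,\ln^{3/2}K)$ below half of the total weight. A linear gain therefore takes $\exp(\Omega(n^{1/3}))$ stages. For well connected graphs, mean weights bounded away from zero and $a\le n^{-4}$, we determine to first order in the exponent the learning rate and the number of stages needed to reach any fixed fraction of the total weight below one half. With unit weights and $a=\exp(-cn^{1/3})$, where $0<c<(9\pi^2/32)^{1/3}$, the algorithm settles on a fraction $\frac12\big(1-\sin\sqrt{8c^3/9}\big)+o(1)$ of the vertices of such a graph. If the threshold is replaced by the previous observation, $O(n\ln^2n)$ stages suffice on these graphs to reach any fixed fraction.

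**Keywords:** Connected dominating set; Stochastic graph; Learning automata; Dynamic threshold; Learning rate

## 1. Introduction

A connected dominating set (CDS) is a set of vertices that induces a connected subgraph and contains a neighbor of every other vertex. Light CDSs serve as routing backbones in wireless networks, where the cost of a node is often random and can only be sampled. Akbari Torkestani and Meybodi [1] formulated the stochastic minimum weight CDS problem and gave six learning automata algorithms for it. Their analysis concerns the first one, in which each vertex decides at random whether to join and the draw is repeated until it is a CDS. The decisions are reinforced, at learning rate $a$, if this CDS is no heavier than a *dynamic threshold*, the average weight of the CDSs seen so far. They argue that a small enough $a$ makes the algorithm succeed, and they test it on graphs with up to 120 vertices.

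Beigy and Meybodi [2] used an averaged threshold earlier, for stochastic shortest paths. Mollakhalili Meybodi and Meybodi [9] reported that learning weakens as this threshold approaches the optimum, and proposed a variance-aware replacement. The convergence arguments in these papers fix the graph and let $a$ tend to zero. Dependence on $n$ has been studied for related heuristics. Droste [5] and Sudholt and Witt [12] analyzed the compact genetic algorithm, which compares two fresh samples. With a step size of order $1/(\sqrt n\ln n)$ it optimizes the number of ones of a string in $O(n\ln n)$ steps [12]. Doerr and Zheng [4] determined how quickly random fluctuations fix the probabilities in such algorithms. Higl [8] bounded the running time of a random local search for dominating sets of cycles.

These running time results cover neither a threshold that remembers the whole run nor sampling conditioned on being a CDS. To our knowledge the following question has not been considered. *How small must the learning rate be as the graph grows, and what does the algorithm return when it is larger?* We prove three results for independent weights in $[0,1]$.

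- On every connected graph and at every learning rate, $\exp(\Omega(n^{1/3}))$ stages are needed to get a linear amount below half of the total weight, which is the mean weight of a uniformly random set (Theorem 1).
- On *robust* graphs, which include complete graphs and the random geometric graphs used in [1], the exponent $1/3$ is exact. For mean weights bounded away from zero and $\exp(-O(n^{1/3}))\le a\le n^{-4}$, we find the weight of the current CDS up to $o(n)$, for as long as it is of order $n$ and for up to $2^{n^2}$ stages (Theorem 2). This gives sharp thresholds for the learning rate and the number of stages (Corollary 1).
- For the same graphs and weights, comparing each CDS only with its predecessor reaches weight $\varepsilon n$ in $O(n\ln^2n)$ stages (Theorem 3).

The idea behind the exponent is as follows. Put $s=\ln(ak)$ at stage $k$. An average of $k$ terms moves slowly, so the automata run ahead of it until a penalty has probability about $e^{-s}$. They are then $\sqrt{2s}$ standard deviations below the threshold, and the threshold falls by that amount per unit of $s$. Its total fall is of order $\sqrt n\,s^{3/2}$. Random fluctuations freeze the automata after about $a^{-2}$ stages, when $s=\ln(1/a)$.

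Section 2 fixes notation and Section 3 describes the algorithms. Section 4 states and proves the results, Section 5 evaluates them for unit weights, and Section 6 concludes. One estimate for sums of independent variables is proved in Appendix A.

## 2. Stochastic graphs and learning automata

### 2.1. Stochastic graphs

Let $G$ be a connected graph with vertex set $V$ and $|V|=n$. Vertex $v$ has a random weight $\xi_v\in[0,1]$ with mean $w_v$ and variance $\sigma_v^2$. Samples are independent across vertices and stages. The *weight* of a set is $w(S)=\sum_{v\in S}w_v$, and $W=w(V)$. Sets are identified with their indicator vectors. Every superset of a CDS is a CDS, so the CDSs form an up-set $\mathcal U$.

For $p\in[0,1]^V$, let $\mu_p$ be the law of a set containing each $v$ independently with probability $p_v$. Put $f(p)=1-\mu_p(\mathcal U)$. This function is multilinear and nonincreasing.

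**Definition 2.1.** A sequence of graphs is *robust* if $n^{-1/3}\ln f(\rho,\dots,\rho)\to-\infty$ for every fixed $\rho\in(0,1)$.

Robust graphs have CDSs of size $o(n)$. The following are examples.

- *Complete graphs*, for which $f=(1-\rho)^n$.
- *The geometric graphs of [1]*, almost surely. These have uniform points in a $100\times100$ square, joined at distance at most 30. Cut the square into 100 cells of side 10. Any set meeting every cell is a CDS, and for large $n$ every cell has at least $n/200$ points.
- *Graphs of vertex connectivity $\kappa$ with $\kappa/(n^{2/3}\ln n)\to\infty$.* Sampling vertices at a suitable rate $\rho'=\Theta(\sqrt{\ln n/\kappa})$ gives a connected subgraph with high probability [3], and the sample also dominates. A sample at rate $\rho$ contains $\lfloor\rho/\rho'\rfloor$ independent such samples.

### 2.2. Learning automata

Each vertex carries a two-action automaton that joins the set with probability $p_v$. Under the linear reward-inaction scheme [10], a reward for the set $X$ replaces $p$ by $p+a(X-p)$, where $0<a<1$. A penalty changes nothing. Write $h_v=p_v(1-p_v)$ and
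$$m=\sum_vw_vp_v,\qquad H=\sum_vh_v,\qquad A=\sum_vw_v^2h_v,\qquad B=A+\sum_v\sigma_v^2p_v .$$
If $X\sim\mu_p$, its observed weight $Y=\sum_vX_v\xi_v$ has mean $m$ and variance $B\le n/4$. A subscript $k$ denotes the value after stage $k$.

We use Harris's inequality [7]: $\mu_p(\mathcal D\mid\mathcal U)\le\mu_p(\mathcal D)$ for every down-set $\mathcal D$. For a sum of $n$ independent $[0,1]$-valued variables of total variance $B$, Hoeffding's inequality bounds each tail at distance $x$ from the mean by $e^{-2x^2/n}$. The Berry–Esseen theorem [11] approximates its distribution function by the normal one within $O(B^{-1/2})$. We also use the standard maximal inequalities for martingales [6]. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

## 3. The CDS formation algorithms

**Algorithm 1** [1] starts from $p(0)=(\frac12,\dots,\frac12)$ and $T_0=n$. Stage $k\ge1$ has four steps.

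*Step 1.* Draw from $\mu_{p(k-1)}$ until a CDS $X_k$ appears. Observe its sampled weight $Y_k$.

*Step 2.* Average all observations of the set $X_k$, including $Y_k$. Reward $X_k$ if this average is at most $T_{k-1}$.

*Step 3.* Let $T_k$ be the mean of these averages over the distinct CDSs constructed so far.

*Step 4.* Stop and return $X_k$ if $k$ has reached a cap $K$, or if $\prod_{v\in X_k}p_v(k)$ exceeds a fixed $P\in(0,1)$.

Thus we read [1] with uniform initial probabilities, with failed draws discarded, and with ties rewarded. Except in Corollary 1(a), we ignore Step 4 and study the infinite run.

**Algorithm 1′** rewards $X_k$ if $Y_k\le T_{k-1}$ and sets $T_k=Y_k$. It is otherwise the same.

**Remark.** We do not use Theorem 1 of [1], which asserts convergence to the optimum with probability close to one for small $a$. It fails for the algorithm above. Take one edge with constant vertex weights $2/3$ and $1$. With probability $1/3$ the first CDS is $V$. From then on both singletons are always rewarded, and $V$ is rewarded until a singleton has appeared. This rule is symmetric in the two vertices, so for every $a$ the run converges to the optimum with probability at most $5/6$.

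## 4. Convergence results

### 4.1. A lower bound for every graph

**Theorem 1.** *For every connected stochastic graph as in Section 2.1, every $a,\delta\in(0,1)$ and every integer $K\ge1$, with probability at least $1-\delta$ Algorithm 1 satisfies*
$$w(X_k)\ \ge\ \frac W2-12\,(2+\ln K)\sqrt{n\ln(8K/\delta)}\qquad\text{for all }k\le K .$$

We show that $m$ cannot fall far below the threshold, so that the $r$th new CDS lowers the record minimum of the threshold only by $O(\sqrt{n\ln(8K/\delta)}/r)$. If all CDSs were rewarded, Harris's inequality would show that $m$ has no downward drift. But the penalized sets may carry most of the mass of $\mathcal U$, which can itself be exponentially small. We therefore need a truncated form of that inequality.

**Lemma 1.** *Let $0<t\le1$, $\lambda=tn$, $J=t^2n$ and $\Phi(p)=\prod_v(1-p_v+p_ve^{-tw_v})$. Let $p\in(0,1)^V$, draw $X$ from $\mu_p(\cdot\mid\mathcal U)$, and reward it with probability $R(X)$, where $R(x)=1$ whenever $w(x)\le m+6\lambda$. Then the updated vector $p'$ satisfies $E\,\Phi(p')\le(1+e^{-J})\Phi(p)$.*

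**Proof.** Put $r(x)=(w(x)-m)/\lambda$ and
$$\psi(x)=\frac{\Phi(p+a(x-p))}{\Phi(p)}=\prod_v\big(1-ac_v(x_v-p_v)\big),\qquad c_v=\frac{1-e^{-tw_v}}{1-p_v(1-e^{-tw_v})}.$$
Since $1-e^{-tw_v}\le c_v\le e^{tw_v}-1$, we have $|c_v-tw_v|\le t^2$. Hence $\psi\le e^{-aJ(r-1)}$.

The measure $\nu=\psi\mu_p$ is a product probability measure, under which $v$ is absent with probability $(1-p_v)(1+ac_vp_v)$. Let $\mathcal P$ be the Markov kernel that adds each absent $v$ independently with probability $ac_vp_v/(1+ac_vp_v)\le2at$. It maps $\nu$ to $\mu_p$ and never leaves $\mathcal U$. So, for every function $\chi\ge0$,
$$\sum_{x\in\mathcal U}\mu_p(x)\,\big(\chi-\psi\,\mathcal P\chi\big)(x)\ge0. \tag{1}$$

Take $\varphi=e^{J(r-6)}$ and $\chi=\max(1-\varphi,0)$. Adding a vertex multiplies $\varphi$ by at most $e^t\le1+2t$, so $\mathcal P\varphi\le e^{4aJ}\varphi$. Thus $\psi\,\mathcal P\varphi\le e^{aJ(5-r)}\varphi$. This is at most $\varphi$ if $r\ge5$, and at most $e^{-J}$ if $r<5$. Where $r\le6$, it follows that
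$$\chi-\psi\,\mathcal P\chi\le1-\varphi-\psi(1-\mathcal P\varphi)\le(1-\psi)R+e^{-J}.$$
Where $r>6$, we have $\chi=0$ and $\psi\le1$, so $\chi-\psi\,\mathcal P\chi\le0\le(1-\psi)R$. Substituting in (1) gives $E[(\psi-1)R\mid\mathcal U]\le e^{-J}$, which is the claim. □

**Proof of Theorem 1.** Let $J=\ln(8K/\delta)>2$, $\lambda=\sqrt{nJ}$ and $t=\lambda/n$. If $t>1$ the bound is negative, so assume $t\le1$.

Clip each $Y_k$ to the interval $w(X_k)\pm\lambda$. This changes the first $K$ stages with probability at most $2Ke^{-2J}$, and we study the clipped run. By the inequalities of Harris and Hoeffding, except with probability $Ke^{-2J}$,
$$w(X_{k+1})\ge m_k-\lambda\qquad(k<K). \tag{2}$$

Let $T^*_k$ be the mean of $w(S)$ over the distinct sets seen by stage $k$, with $T_0^*=m_0=W/2$. Then $|T_k-T_k^*|\le\lambda$ for $k\ge1$. Call time $k$ *slack* if $T_k^*>m_k+8\lambda$. Time 0 is not slack. After a slack time $k$, every set of weight at most $m_k+6\lambda$ would be rewarded, so Lemma 1 applies.

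For each $j<K$, the process $\Phi(p(k))(1+e^{-J})^{j-k}$, started at $j$ and stopped at the first time that is not slack, is a nonnegative supermartingale. Apply the maximal inequality and take a union over $j$. Except with probability $Ke^{-J}$, we get $\Phi(p(k))\le e^{J+1}\Phi(p(j))$ whenever $k\le K$ and $j,\dots,k-1$ are slack. Jensen's inequality and Hoeffding's lemma give $-tm\le\ln\Phi\le-tm+J/8$. Hence $m_k\ge m_j-2\lambda$ for all such $j,k$.

Put $\underline T_k=\min_{j\le k}T_j^*$, and let $i\le k$ be the last time that is not slack. Then $m_i\ge\underline T_k-8\lambda$. If $i<k$, then $m_{i+1}\ge m_i-\lambda$ by (2), and $m_k\ge m_{i+1}-2\lambda$. So in all cases $m_k\ge\underline T_k-11\lambda$, and
$$w(X_{k+1})\ge\underline T_k-12\lambda .$$
A repeated set leaves $T^*$ unchanged, and the $r$th distinct set lowers $\underline T$ by at most $12\lambda/r$. Therefore $\underline T_k\ge W/2-12\lambda(1+\ln K)$ for $k\le K$, and the bound follows. The exceptional probabilities sum to less than $\delta$. □

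The proof is unchanged if the learning rate is chosen afresh before each stage as a function of the past. So no schedule of learning rates avoids the bound.

### 4.2. The exact law on robust graphs

From now on $w_v\ge w_0$ for all $v$, where $w_0>0$ is a constant. For $\theta\ge0$ put $p_v^\theta=1/(1+e^{\theta w_v})$, and write $m(\theta),A(\theta),B(\theta)$ for the values at $p^\theta$. Then $m'(\theta)=-A(\theta)$. Define
$$\ell(\theta)=\int_0^\theta\frac{A(x)}{\sqrt{B(x)}}\,dx,\qquad L^*=\Big(\frac98\,\ell(\infty)^2\Big)^{1/3}.$$
On bounded ranges of $\theta$, both $A$ and $B$ are of order $n$. Also $A/\sqrt B\le\sqrt A\le\sqrt n\,e^{-\theta w_0/2}$. Hence $L^*$ is of order $n^{1/3}$. For $0\le s<L^*$ define $\theta(s)$ and $F(s)$ by
$$\ell(\theta(s))=\frac{2\sqrt2}3\,s^{3/2},\qquad F(s)=m(\theta(s)),$$
and put $F(s)=0$ for $s\ge L^*$. The function $F$ decreases continuously from $W/2$ to 0, and
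$$F'(s)=-\sqrt{2s\,B(\theta(s))}\qquad(s<L^*). \tag{3}$$

**Theorem 2.** *Consider a robust sequence of stochastic graphs with $w_v\ge w_0$. Let $L=\ln(1/a)$ satisfy $4\ln n\le L=O(n^{1/3})$, and put*
$$s_k=\min\{\max\{\ln(ak),0\},\,L\}.$$
*For every fixed $\varepsilon\in(0,1)$, w.h.p. Algorithm 1 satisfies*
$$|w(X_k)-F(s_k)|\le\varepsilon n$$
*simultaneously for all $k\le2^{n^2}$ such that $F(s_k)\ge\varepsilon n$.*

The proof has five lemmas. Lemma 2 describes one stage, and Lemma 3 bounds the speed of the threshold. Lemma 4 shows that rejected and repeated sets can be ignored. Lemma 5 shows that $p(k)$ moves along the curve $p^\theta$ at the predicted speed. Lemma 6 shows that most automata then freeze.

For one stage, let $X\sim\mu_p$ have observed weight $Y$, and reward it if $Y\le T$. With $Y_{-v}=Y-X_v\xi_v$, define
$$\pi=\Pr(Y>T),\qquad \beta_v=\Pr(Y_{-v}\le T<Y_{-v}+\xi_v),\qquad d_v=E[(X_v-p_v)1_{Y>T}]=h_v\beta_v .$$
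The expected change of $p$ is $-ad$. That of $m$ is $-ab$, where $b=\sum_vw_vd_v\in[0,n\pi]$. Put
$$z=\frac{T-m}{\sqrt B},\qquad \hat z=\max(z,1),\qquad u=\frac{\pi\hat z}{\sqrt B}.$$

**Lemma 2.** *Fix $\gamma,Z>0$. There are $c,C>0$, depending only on $\gamma,Z,w_0$, such that the following holds for large $n$ whenever $H\ge\gamma n$. For every $T$ we have $\beta_v\le C/\sqrt n$. If $-Z\le z\le n^{1/5}$, then*

*(a) $|\ln\pi+z^2/2|\le Cn^{1/10}$ and $1-\pi\ge c$;*

*(b) $\beta_v\le Cu$ for every $v$;*

*(c) $\|d-u\,(w_vh_v)_v\|_2\le Cu\sqrt n\,\ln(2\hat z)/\hat z$;*

*(d) $cun\le b\le Cun$, and $b\ge c\sqrt n$ if $|z|\le Z$.*

The proof is in Appendix A.

Fix $\delta\in(0,1)$ and define the constants
$$\theta_0=2+\frac{\ln(1/\varepsilon)}{w_0},\quad M=\frac{1000}{\varepsilon\delta},\quad \gamma=\frac{e^{-\theta_0-3M}}{20},\quad Z_0=\sqrt{M/\delta},\quad Z=\frac{2Z_0+1}{w_0\sqrt\gamma},$$
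and the times
$$K_1=\lfloor a^{-2}/n\rfloor,\qquad K_2=\lceil Ma^{-2}\rceil,\qquad K_3=2K_2 .$$
Implied constants may depend on $\varepsilon,\delta,w_0$ and the bound on $L/n^{1/3}$. All $o(\cdot)$ terms are uniform in $k$.

Lemmas 3–6 concern the *free process*. It draws $X_k\sim\mu_{p(k-1)}$ without rejection, rewards it if $Y_k\le T_{k-1}$, and sets $T_k=(Y_1+\dots+Y_k)/k$. It can be coupled to agree with Algorithm 1 for as long as its draws are distinct CDSs.

Write $p(k)=p(0)-a\sum_{j<k}d(j)+N(k)$, where $N$ is a vector martingale. Put $Q_k=\sum_{j\le k}(Y_j-m_{j-1})$, and let $S_k$ be the martingale part of $H_k$, with $S_0=0$. A reward changes $h_v$ by
$$a(1-2p_v)(X_v-p_v)-a^2(X_v-p_v)^2. \tag{4}$$
The increments of $N$, $w\cdot N$, $S$ and $Q$ therefore have conditional second moments at most $a^2n/4$, $a^2n/4$, $a^2n$ and $n/4$. Let $\mathcal E$ be the event that
$$\max_{k\le K_1}\|N(k)\|_2\le n^{1/4},\qquad \max_{k\le K_3}|w\cdot N(k)|\le Z_0\sqrt n,\qquad \max_{k\le K_3}|S_k|\le n^{3/4},$$
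$$\sup_{k\ge n}|Q_k|/k\le\sqrt n,\qquad \max_{1\le k\le K_3}|w(X_k)-m_{k-1}|\le n^{3/4}.$$
Doob's inequality for the first three conditions, the Hájek–Rényi–Chow inequality for the fourth, and Hoeffding's inequality for the fifth give $\Pr(\mathcal E)\ge1-\delta-o(1)$.

Remove the noise by setting
$$\bar m_k=m_0-a\sum_{j<k}b_j,\qquad \bar T_k=\frac1k\sum_{j<k}\bar m_j,\qquad D_k=\bar T_k-\bar m_k\ge0 .$$
These satisfy
$$(k+1)D_{k+1}=kD_k+(k+1)ab_k,\qquad \bar T_{k+1}=\bar T_k-\frac{D_k}{k+1}. \tag{5}$$
On $\mathcal E$, for $n\le k\le K_3$,
$$|m_k-\bar m_k|\le Z_0\sqrt n,\qquad |T_k-m_k-D_k|\le(2Z_0+1)\sqrt n. \tag{6}$$

**Lemma 3.** *On $\mathcal E$, for $1\le j\le k\le K_3$, we have $D_k=O(n^{2/3})$ and $\bar m_j-\bar m_k=O\big(n^{2/3}(1+\ln(k/j))\big)$.*

**Proof.** Let $\lambda=\sqrt{n\ln K_3}+(2Z_0+1)\sqrt n=O(n^{2/3})$. By (5), $D_{k+1}\le D_k+ab_k\le D_k+an$. In particular $D_k\le1$ for $k\le n$. If $k\ge n$ and $D_k\ge\lambda$, then (6) and Hoeffding's inequality give $b_k\le n\pi_k\le n/K_3$. Hence $D_k\le\lambda+2an$ throughout. Summing the second identity of (5) gives the other claim. □

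Define the clock $\Theta_k=a\sum_{n\le j<k}u_j$. Let $\tau$ be the first $k\in[n,K_3]$ at which one of the conditions
$$H_k\ge\gamma n,\qquad -Z\le z_k\le n^{1/5},\qquad \Theta_k\le\theta_0,\qquad \Theta_k\le\Theta_{\min(k,K_1)}+n^{-1/4} \tag{7}$$
fails, and let $\tau=K_3+1$ if none does. Lemma 2 applies for $n\le k<\tau$. At these times $u_k\le1$, so $\Theta_\tau\le\theta_0+1$. On $\mathcal E$ the first condition in (7) implies the second, by (6) and Lemma 3.

**Lemma 4.** *W.h.p. the sets $X_1,\dots,X_\tau$ are distinct CDSs.*

**Proof.** For $k<n$ all coordinates of $p(k)$ lie in $[\frac14,\frac34]$, so by robustness the first $n$ draws are CDSs w.h.p. For $k<\tau$, any given set has probability at most $\prod_v(1-h_v)\le e^{-\gamma n}$. A repetition thus has probability at most $(K_3+1)^2e^{-\gamma n}=o(1)$.

For the later draws take $C$ from Lemma 2. For $n\le k\le\tau$ define
$$\rho_k=\tfrac14e^{-2C(\theta_0+1-\Theta_k)},\qquad V_k=f(\rho_kp(k))\ge f(p(k)).$$
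Condition on the first $k$ stages, where $n\le k<\tau$. This determines $\rho_{k+1}\le\frac14$. Put $g(y)=f(\rho_{k+1}y)$. At a point with coordinates at most $\frac14$, setting one coordinate to zero multiplies $f$ by at most $\frac43$. As $f$ is multilinear and nonincreasing, all first and second partial derivatives of $g$ are bounded in absolute value by $g$. Thus, within the unit cube and for $\|\Delta\|_\infty\le1/n$,
$$g(p+\Delta)=g(p)+\nabla g(p)\cdot\Delta+O(n^2\|\Delta\|_\infty^2)\,g(p).$$

Write $p=p(k)$ and $\Gamma=\sum_vp_v|\partial_vg(p)|$. Multilinearity gives $E\,g(p+a(X-p))=g(p)$. Subtracting the contribution of the penalized draws and using Lemma 2(b), we get
$$E\,V_{k+1}\le g(p)+Cau_k\Gamma+O(n^2a^2\pi_k)\,g(p).$$
On the other hand,
$$V_k=g(e^{-2Cau_k}p)\ge g(p)+Cau_k\Gamma-O(n^2a^2u_k^2)\,g(p).$$
Since $g(p)\le V_k$, $\pi_k\le\sqrt n\,u_k$ and $a\le n^{-4}$, we obtain $E\,V_{k+1}\le(1+au_k)V_k$ for large $n$. So $V_ke^{-\Theta_k}$, stopped at $\tau$, is a supermartingale. It follows that
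$$\Pr(k<\tau,\ X_{k+1}\notin\mathcal U)\le e^{\theta_0}f(\rho,\dots,\rho),\qquad \rho=\tfrac1{16}e^{-2C(\theta_0+1)} .$$
There are $\exp(O(n^{1/3}))$ values of $k$, and robustness makes the sum $o(1)$. □

**Lemma 5.** *On $\mathcal E$, for $1\le k\le\min(\tau,K_1)$,*
$$\|p(k)-p^{\Theta_k}\|_2=o(\sqrt n),\qquad \ell(\Theta_k)=\tfrac{2\sqrt2}3s_k^{3/2}+o(\sqrt n).$$

**Proof.** *The path.* Let $D_*=\sqrt n\ln n$ and $\hat D_j=\min(D_j,D_*+1)$. By (5),
$$\hat D_{j+1}\ge\hat D_j-\frac{D_*+1}{j+1}+ab_j1_{D_j\le D_*}.$$
Summing gives $\sum_{j<K_1}ab_j1_{D_j\le D_*}=O(n^{5/6}\ln n)$. By (6), $z_j<\ln n$ implies $D_j\le D_*$ for $j\ge n$. By Lemma 2(d), the stages with $z_j<\ln n$ therefore contribute $o(1)$ to $\Theta_k$. At the other stages $\ln(2\hat z_j)/\hat z_j=o(1)$. Lemma 2(c) now gives
$$p(k)=p(0)-\sum_{j<k}(\Theta_{j+1}-\Theta_j)\,(w_vh_v(j))_v+e(k),\qquad \|e(k)\|_2=o(\sqrt n).$$
Here $e(k)$ also absorbs $N(k)$ and the drift of the first $n$ stages.

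This is a perturbed Euler scheme, with steps at most $a$, for $dp_v/d\theta=-w_vp_v(1-p_v)$. That vector field is 1-Lipschitz, and its solution from $p(0)$ is $p^\theta$. Since $\Theta_k\le\theta_0+1$, Gronwall's inequality proves the first claim. In particular, $m_k,B_k,H_k$ are within $o(n)$ of their values at $p^{\Theta_k}$.

*The gap.* Let $k\ge n^2$ and $g_k=\sqrt{2s_kB(\Theta_k)}$. We claim that
$$D_k=g_k+o(n^{2/3}). \tag{8}$$
For $j$ in the window $k/n\le j<k$, Lemmas 3 and 2(d) give $\Theta_k-\Theta_j=o(1)$. Hence $B_j=B(\Theta_k)+o(n)$. By (6) and Lemma 2(a),(d),
$$\ln b_j=-\frac{D_j^2}{2B(\Theta_k)}+o(n^{1/3}). \tag{9}$$

Fix $\zeta>0$. If $D_j\ge g_k+\zeta n^{2/3}$, then (9) gives $b_j\le e^{-s_k}$, so $ab_j\le1/k$. Let $i$ be the last index in the window with $D_i<g_k+\zeta n^{2/3}$, or the first index of the window if there is none. Summing (5) from $i$ gives $D_k\le(i/k)D_i+2$. In both cases $D_k\le g_k+\zeta n^{2/3}+3$.

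For the lower bound we may assume $g_k>\zeta n^{2/3}$, so that $s_k=\ln(ak)$. If $D_j\le g_k-\zeta n^{2/3}$, then (9) gives $ab_j\ge n^3/k$. If this held for all $j\in[k-k/n,k)$, then $\bar m$ would fall by at least $n^2/2$ over that interval, contrary to Lemma 3. So some such $j$ has $D_j>g_k-\zeta n^{2/3}$, and (5) gives $D_k\ge(1-1/n)D_j$. As $\zeta$ is arbitrary, (8) follows.

*The speed.* Define $\Psi$ by $\Psi(m(\theta))=\ell(\theta)$ for $0\le\theta\le\theta_0+1$, and extend it linearly to a continuously differentiable function on $\mathbb R$. Then $\Psi'(y)=-(1+o(1))B(\theta)^{-1/2}$ whenever $y=m(\theta)+o(n)$. Both $\bar T_j$ and $\bar T_{j+1}$ equal $m(\Theta_j)+o(n)$. So (5) and (8) give
$$\Psi(\bar T_{j+1})-\Psi(\bar T_j)=\frac{\sqrt{2s_j}+o(n^{1/6})}{j+1}\qquad(n^2\le j<k).$$
For $k\le n^2$ we have $\Theta_k=o(1)$ and $s_k=0$, so the second claim holds. For larger $k$, sum the display. The errors total $o(n^{1/6}\ln K_1)=o(\sqrt n)$, and the main terms total $\int_0^{s_k}\sqrt{2s}\,ds+o(1)$. Finally, $\Psi(\bar T_k)=\ell(\Theta_k)+o(\sqrt n)$. □

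Call $v$ *frozen* if $\min(p_v,1-p_v)\le e^{-n^3}$ at time $K_3$. The next proof uses a square-root potential, as in the analysis of genetic drift in [4].

**Lemma 6.** *Uniformly in $v$, $\Pr(\tau>K_3\text{ and }v\text{ is not frozen})\le200/M+o(1)$.*

**Proof.** Write $p=p_v$, $q=1-p$ and $\varphi=\sqrt{pq}$. If every draw were rewarded, the next value of $\varphi$ would have mean
$$\varphi\sqrt{1-a}\,\Big(p\sqrt{1+aq/p}+q\sqrt{1+ap/q}\Big).$$
By symmetry take $p\le q$ in this expression. Use $\sqrt{1+x}\le1+x/2-\min(x,x^2)/12$ on the first term and $\sqrt{1+x}\le1+x/2$ on the second. The mean change is then at most $-\frac{\varphi}{24}\min(aq,a^2q^2/p)$. When $pq\ge a^2$, this is at most $-a^2/100$.

In the free process, the reward probability is some $r\ge1-\pi$ given $X_v=0$, and is $r-\beta_v$ given $X_v=1$. A reward lowers $\varphi$ by at most $a/2$. Hence, for $n\le k<\tau$ with $pq\ge a^2$, the mean change of $\varphi$ is at most
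$$-(1-\pi_k)a^2/100+a\beta_v/2\le-a^2/100+O(au_k).$$
Let $\iota$ be the first $k\ge K_1$ with $h_v(k)\le a^2$. By (7), the error terms between $K_1$ and $\tau$ sum to $o(1)$. On $\{\tau>K_1\}$, optional stopping bounds the conditional mean of $\min(\iota,\tau,K_2)-K_1$ by $100a^{-2}$. Therefore $\Pr(\iota>K_2,\ \tau>K_3)\le200/M$.

Now suppose $\iota\le K_2$ and $\iota<\tau$. The less likely action of $v$ has probability at most $2a^2$ at time $\iota$. Let $y_k$ be its probability at time $k\ge\iota$, replaced by zero once it has been drawn after time $\iota$ or once $k>\tau$. Rewards have probability at least $c$ before $\tau$, so $E[y_{k+1}\mid\text{past}]\le(1-ca)y_k$. The action is therefore drawn again by time $\tau$ with probability at most $\sum_kE\,y_k\le2a/c$. Also $E\,y_{K_3}\le e^{-caK_2}\le e^{-cn^4}$, and Markov's inequality finishes the proof. □

**Proof of Theorem 2.** Work on $\mathcal E$ and on the event of Lemma 4. Call $k$ *relevant* if $F(s_k)\ge\varepsilon n$. The relevant stages form an initial segment. They have $\theta(s_k)\le\theta_0-1$, because $m(\theta)\le ne^{-\theta w_0}$.

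*Stages up to $K_1$.* On $[0,\theta_0+1]$ the derivative $\ell'$ is of order $\sqrt n$. For relevant $k\le\min(\tau,K_1)$, Lemma 5 thus gives
$$\Theta_k=\theta(s_k)+o(1),\qquad m_k=F(s_k)+o(n),\qquad H_k\ge\tfrac14ne^{-\theta_0}-o(n).$$
So (7) holds at each such $k$. Hence every relevant $k\le K_1$ precedes $\tau$ and has $w(X_k)=F(s_k)+o(n)$. If $K_1$ is not relevant, there is nothing more to prove.

*Stages from $K_1$ to $K_3$.* By Lemma 3, $\bar m$ falls by only $O(n^{2/3}\ln n)$ in this period. By (3), $F(s_k)=F(s_{K_1})+o(n)$ for all $k\ge K_1$. So $w(X_k)=F(s_k)+o(n)$ in the free process, and we must check that $\tau>K_3$.

Up to time $\min(\tau,K_3)$, Lemma 2(d) gives $\Theta_k-\Theta_{K_1}=O(n^{-1/3}\ln n)$. So the last two conditions in (7) hold. For the first, (4) gives
$$H_{k+1}\ge(1-a^2)H_k-ab_k/w_0+S_{k+1}-S_k .$$
The quantity $H_k^*=H_k-S_k+(\bar m_{K_1}-\bar m_k)/w_0$ equals $H_k+o(n)$ and satisfies $H_{k+1}^*\ge(1-a^2)H_k^*-a^2\,o(n)$. Therefore $H_k\ge e^{-3M}H_{K_1}-o(n)\ge\gamma n$. This proves $\tau>K_3$.

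*Stages after $K_3$.* By Lemma 6 and Markov's inequality, outside a further event of probability at most $\delta$, at most $\varepsilon n/2$ vertices are not frozen. We now follow Algorithm 1 itself. Its first stage is rewarded, and the most recently rewarded CDS always has $\mu_p$-probability at least $a^n$. So $\mu_p(\mathcal U)\ge a^n$.

The probability of the unlikely action of a frozen vertex cannot increase until an accepted draw uses that action. The chance that this happens for any frozen vertex within $2^{n^2}$ stages is at most $2^{n^2}ne^{-n^3}a^{-n}=o(1)$. Otherwise all these stages have $|w(X_k)-m_{K_3}|\le\varepsilon n/2+1$, which gives the required estimate.

The total failure probability is at most $2\delta+o(1)$, and $\delta$ is arbitrary. □

**Corollary 1.** *Consider a robust sequence with $w_v\ge w_0$, and learning rates $a=e^{-L}\le n^{-4}$. Fix $\alpha\in(0,\frac12)$ and $\zeta\in(0,1)$, and define $L_\alpha$ by $F(L_\alpha)=\alpha W$. Then $L_\alpha$ is of order $n^{1/3}$, and each of the following holds w.h.p.*

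*(a) If $L\le L_\alpha$ and $a^{-2}\le K\le2^{n^2}$, Algorithm 1 returns a CDS of weight $F(L)+o(n)$.*

*(b) If $L\le(1-\zeta)L_\alpha$, no CDS of weight at most $\alpha W$ appears in the first $2^{n^2}$ stages.*

*(c) If $L=(1+\zeta)L_\alpha$, such a CDS appears within $\exp(2(1+\zeta)L_\alpha)$ stages.*

*(d) Whatever $a\le n^{-4}$ is used, none appears within $\exp(2(1-\zeta)L_\alpha)$ stages.*

**Proof.** The ratio $m(\theta)/W$ lies between $1/(1+e^\theta)$ and $1/(1+e^{\theta w_0})$. So $\theta(L_\alpha)$ lies between two positive constants, and $L_\alpha$ is of order $n^{1/3}$. By (3), changing $L_\alpha$ by a fixed factor changes $F$ by an amount of order $n$.

Part (b) follows from Theorem 2, since $s_k\le L$. For (c), apply the theorem at a stage with $s_k=(1+\zeta')L_\alpha+o(1)$, where $\zeta'\in(0,\zeta)$ is a constant small enough that $F(s_k)\ge\alpha W/2$.

For (d), note that $s_k\le\frac12\ln k$. This settles the case $L\le3L_\alpha$. If $L>3L_\alpha$, every $p_v$ stays within $o(1)$ of $\frac12$ during the stages in question. The inequalities of Harris and Hoeffding then give $w(X_k)\ge W/2-o(n)$ throughout.

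For (a), Lemma 5 shows that up to time $K_1$ all but $o(n)$ coordinates of $p(k)$ are at most $\frac23$. Since $|X_k|\ge w(X_k)=\Omega(n)$, the product in Step 4 is exponentially small at these times. The algorithm therefore stops after $K_1$, when $F(s_k)=F(L)+o(n)$. □

### 4.3. Removing the memory of the threshold

The last result shows that the delay comes from the long memory of the threshold. Its proof follows the drift argument used for the compact genetic algorithm [5,12].

**Theorem 3.** *Consider a robust sequence with $w_v\ge w_0$, and let $a=1/(\sqrt n\ln^2n)$. For every fixed $\varepsilon>0$, w.h.p. Algorithm 1′ constructs a CDS of weight at most $\varepsilon n$ within $O(n\ln^2n)$ stages.*

**Proof.** Take $c,C$ from Lemma 2 with $\gamma=\varepsilon/6$ and $Z=2/(w_0\sqrt\gamma)$. Let $K=\lceil6\sqrt n/(ca)\rceil$. Run Algorithm 1′ without rejection, and let $\tau$ be the first time at which $m_k<\varepsilon n/2$ or $\max_vp_v(k)>\frac23$. Before $\tau$ we have $H_k\ge m_k/3\ge\gamma n$.

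Since $a^2K=O(\ln^{-2}n)$, Azuma's inequality shows that w.h.p. the martingale parts of all the $p_v$ stay within $(\ln n)^{-1/4}$ of zero up to time $K$. Before $\tau$, the drift of $p_v$ lies in $[-Cap_v/\sqrt n,\,0]$. Hence $\rho\le p_v(k)\le\frac12+o(1)$ for $k\le\min(\tau,K)$, where $\rho>0$ is a constant. By robustness, w.h.p. all draws from these vectors are CDSs, so rejection makes no difference.

By Chebyshev's inequality, with conditional probability at least $\frac12$ both $Y_k$ and $w(X_k)$ are within $\sqrt n$ of $m_{k-1}$. W.h.p. this happens for at least $K/3$ indices $k<K$. For each of them $|T_k-m_k|\le2\sqrt n$, so $b_k\ge c\sqrt n$ if $k<\tau$. If $\tau>K$, we would get $m_K\le n-Kac\sqrt n/3+o(n)<0$, which is impossible. So w.h.p. $\tau\le K$ and $m_\tau<\varepsilon n/2$. The next draw then has weight at most $\varepsilon n$ w.h.p. □

## 5. Explicit results for unit weights

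When every weight equals 1, all coordinates of $p^\theta$ have a common value $p$, and $A=B=np(1-p)$. Then $\ell=\sqrt n\arcsin(1-2p)$, so
$$F(s)=\frac n2\left(1-\sin\sqrt{\frac{8s^3}{9n}}\right)\quad(s\le L^*),\qquad L^*=\Big(\frac{9\pi^2n}{32}\Big)^{1/3}\approx1.405\,n^{1/3}.$$
This law is the same for every robust sequence. By Corollary 1, with the best learning rate $a\le n^{-4}$, the number of stages needed to reach size $\alpha n$ is
$$\exp\Big((1+o(1))\,\big(3\arcsin(1-2\alpha)\big)^{2/3}\,n^{1/3}\Big).$$

Table 1 evaluates the limit $\alpha\to0$. Its entries drop the $o(1)$ term in the exponent, so they are neither simulations nor bounds for finite $n$. They suggest that the effect is modest at the sizes tested in [1] and severe soon afterwards.

**Table 1.** Leading-order critical learning rate and number of stages.

| $n$ | $L^*$ | $e^{-L^*}$ | $e^{2L^*}$ |
|---|---|---|---|
| 120 | 6.9 | $10^{-3}$ | $10^{6}$ |
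| 1,000 | 14.1 | $10^{-6}$ | $10^{12}$ |
| 10,000 | 30.3 | $10^{-13}$ | $10^{26}$ |
| 100,000 | 65.2 | $10^{-28}$ | $10^{57}$ |

## 6. Conclusion

For independent weights in $[0,1]$, Algorithm 1 needs $\exp(\Omega(n^{1/3}))$ stages on every connected graph to get a linear amount below half of the total weight. On robust graphs with mean weights bounded below, this order is attained. For $a\le n^{-4}$, the curve $F$ then determines the learning rate and the time needed for each fixed fraction of the total weight. A threshold that remembers only one observation reaches the same fractions in nearly linear time.

The exact constants have not been proved for $a>n^{-4}$, where only Theorem 1 applies. Theorem 2 does not describe the run after its weight has become $o(n)$. Unbounded weights and Algorithms 2–6 of [1], which use the same threshold with other sampling rules, are not treated here.

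## Appendix A. Proof of Lemma 2

Since $B\ge A\ge w_0^2\gamma n$, the Berry–Esseen theorem gives
$$\beta_v\le\Pr(|Y-T|\le1)=O(n^{-1/2})$$
for every $T$. It also gives $1-\pi\ge c$ for $z\ge-Z$.

*The case $-Z\le z\le1$.* Here $\pi\ge c$ and $u$ is of order $n^{-1/2}$, so (a) and (b) hold. For a unit vector $e$, we have $e\cdot d\le\operatorname{Var}(e\cdot X)^{1/2}\le\frac12$. Both vectors in (c) thus have bounded norm, which proves (c).

*The case $1<z\le n^{1/5}$.* We use Cramér's change of measure. Let $\Lambda(\eta)=\ln E\,e^{\eta(Y-m)}$, so that $|\Lambda'''|\le n$. The equation $\Lambda'(\eta)=T-m$ has a solution $\eta=z/\sqrt B+O(z^2/n)$, and
$$\Lambda''(\eta)=(1+o(1))B,\qquad I:=\eta(T-m)-\Lambda(\eta)=z^2/2+O(z^3/\sqrt n).$$
Let $\Pr_\eta$ have density $e^{\eta(Y-m)-\Lambda(\eta)}$. Under it the pairs $(X_v,\xi_v)$ remain independent and $Y$ has mean $T$. By Berry–Esseen,
$$\Pr\nolimits_\eta(T<Y\le T+1/\eta)\ge c/z,\qquad \Pr\nolimits_\eta(|Y-T|\le1)\le C/\sqrt n .$$
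Since $\pi=e^{-I}E_\eta[e^{-\eta(Y-T)}1_{Y>T}]$, we get $ce^{-I}/z\le\pi\le e^{-I}$ after adjusting $c$. This proves (a). Similarly $\beta_v\le Ce^{\eta-I}/\sqrt n=O(\pi z/\sqrt n)$, which is (b).

The conditional law given $Y>T$ has density at most $e^{-I}/\pi\le Cz$ with respect to $\Pr_\eta$. For a unit vector $e$, Jensen's inequality and Hoeffding's lemma give
$$\exp\big(e\cdot(E[X\mid Y>T]-E_\eta X)\big)\le Cz\,E_\eta\exp\big(e\cdot(X-E_\eta X)\big)\le Cz\exp(1/8).$$
Hence $\|E[X\mid Y>T]-E_\eta X\|_2=O(\ln2z)$. Also $E_\eta X_v=p_v+\eta w_vh_v+O(\eta^2)$ and $d=\pi\,(E[X\mid Y>T]-p)$. Together with $z^2/\sqrt n=o(1)$, these give
$$\|d-u\,(w_vh_v)_v\|_2=O(\pi\ln2z).$$
Since $\pi\le u\sqrt n/z$, part (c) follows.

*Part (d).* The upper bound follows from (b). By (c),
$$b\ge uA-Cun\ln(2\hat z)/\hat z\ge uA/2$$
once $z$ exceeds a large constant $z_0\ge Z$. It remains to show $b\ge c\sqrt n$ for $|z|\le z_0$, where $u=O(n^{-1/2})$.

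Otherwise there is a sequence of instances with $n\to\infty$ and $b/\sqrt n\to0$, along which $A/n\to A_\infty>0$, $B/n\to B_\infty>0$ and $z\to z_\infty$. The pair $(w(X)-m,\,Y-m)/\sqrt n$ is bounded in $L^2$. By the central limit theorem it converges to a centered Gaussian pair with variances $A_\infty,B_\infty$ and covariance $A_\infty$. Therefore
$$\frac b{\sqrt n}=E\Big[\frac{w(X)-m}{\sqrt n}\,1_{Y>T}\Big]\longrightarrow\frac{A_\infty}{\sqrt{B_\infty}}\,\phi(z_\infty)>0,$$
where $\phi$ is the standard normal density. This is a contradiction. □
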